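# A Short Robustness Proof for Low-Pass Message Passing via Convex Combinations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-pass message passing, introduced by Wang et al., comes with a bound on how far edge additions and deletions can move the predictions of a Graph Convolutional Network (GCN). Is there a simple reason for this bound? And for which attacks does it hold? We give a short, self-contained proof that (a) treats additions and deletions together, and (b) lowers the growth factor per layer from 4 to less than 3. The published statement needs a correction: with unrestricted deletions and weights, it is false at every depth. For an attack budget $\Delta$, we prove it for all networks when deletions take at most a fraction $\Delta/(1+\Delta)$ of each neighborhood, and show that this threshold is exact. The same proof covers every other attack within the budget, with the optimal leading factor.**

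***Keywords*—Graph Convolutional Networks, Node Classification, Robustness**

## I. INTRODUCTION

A GCN classifies a node by repeatedly averaging representations over its neighborhood, so an adversary who edits edges can change its predictions. Wang et al. [1] defend against this by reducing the weight of any neighbor whose representation is farther away than a threshold $R$. Their main result (Theorem 2 of [1], which includes their Theorem 1) bounds the change in every predicted log-probability, independently of the features and the graph size.

The difficulty is that an attack changes three things at once: the neighborhoods, the degrees, and the representations that determine the edge weights. The proof in [1] separates these effects through an intermediate sum. It then uses a degree renormalization calculation and a two-case comparison of edge weights. Only additions are worked out, and deletions are said to be similar.

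In this paper, we view each aggregated representation as a plain average of messages. Suppose that the attack has moved every representation by at most $\varepsilon$. Then the message from a surviving neighbor moves by at most $3\varepsilon$, and any old and new messages to the same node are within $\varepsilon+2R$. The bound for a layer is a convex combination of these two numbers.

The contributions are the following:

- **Short Proof**: Two lemmas of a few lines each give the guarantee for all attacks within the budget (Theorem 2). They rely on no outside result.
- **Stronger Bound**: The growth factor drops from 4 to less than 3. This recovers the published inequality under the deletion threshold above, and for all attacks when the penultimate weight matrix has norm at least $0.55$ (Corollary 1).
- **Necessary Correction**: The published inequality cannot be proved without some restriction. We give a five-node counterexample and show that our threshold and leading factor are optimal at every depth (Proposition 1).

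## II. RELATED WORK

The model and the guarantee are due to [1], which contains the only earlier proof that we know of. We keep its outline of bounding one layer, iterating, and passing through the softmax. Other stability bounds for message passing include [2], which compares computation trees by optimal transport, and [3], which uses layer recursions for isomorphism and attention networks. They concern different aggregation rules.

The tools that we use have a long history. Averages of clipped messages appear in robust distributed learning as centered clipping [4] and ClippedGossip [5], and Eq. (7) below has the form of the update in [5]. Lemma 1 adapts the add-and-subtract estimate behind the Dunkl–Williams inequality [6] and the 2-Lipschitz property of radial projection (see [7]). A version of that estimate also appears in [1]. Splitting off the common part of two distributions, as in Lemma 2, is Doeblin's coupling device (see [8]).

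Our argument differs from [1] by keeping a node's own representation inside each message. This matters for the constant. Estimating it separately and citing the 2-Lipschitz property gives the growth factor $1+2\cdot2=5$, which is too large to recover the published bound.

## III. PROBLEM DEFINITION

This section fixes the notation, the model and the statement to be proved.

### A. Preliminaries

Let $\mathcal N_i$ be the neighborhood of node $i$, including $i$, and let $d_i=|\mathcal N_i|$. For a row vector, $\|\mathbf v\|$ is the $\ell_1$ norm. For a matrix, $\|\mathbf W\|$ is the $\ell_\infty$ operator norm, i.e., the largest $\ell_1$ norm of a row. The triangle inequality gives $\|\mathbf v\mathbf W\|\le\|\mathbf v\|\,\|\mathbf W\|$.

### B. Graph Convolutional Networks

Fix $R>0$. Given representations $\mathbf H$ with rows $\mathbf h_i$, the low-pass aggregation matrix $\mathbf B$ of [1] has entries

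$$B_{ij}=\frac1{d_i}\cdot\frac{R}{\max(R,\|\mathbf h_j-\mathbf h_i\|)},\qquad j\in\mathcal N_i\setminus\{i\}.\tag{1}$$

The other off-diagonal entries are zero, and $B_{ii}=1-\sum_{j\ne i}B_{ij}$. Starting from features $\mathbf H^{(0)}=\mathbf X$, a network with $L\ge1$ layers computes

$$\mathbf H^{(l+1)}=\sigma(\mathbf B^{(l)}\mathbf H^{(l)}\mathbf W^{(l)}),\qquad \mathbf P=\operatorname{softmax}(\mathbf H^{(L)}).\tag{2}$$

Here $\mathbf B^{(l)}$ is built from $\mathbf H^{(l)}$, $\sigma$ is ReLU, and the softmax acts on rows. We write $w_l=\|\mathbf W^{(l)}\|$.

### C. Adversarial Attack and Our Target

The adversary adds $a_i$ neighbors and deletes $b_i$ neighbors at each node $i$, subject to the **budget**

$$a_i+b_i\le\Delta d_i,\qquad 0<\Delta<1.\tag{3}$$

Self-loops, features and weight matrices are unchanged. A check marks quantities on the attacked graph, and $\varepsilon_l=\|\mathbf H^{(l)}-\check{\mathbf H}^{(l)}\|$. Define

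$$\theta=\frac{\Delta}{1+\Delta},\qquad \Phi(t,K)=2Rt\sum_{s=0}^{L-1}w_s\prod_{l=s+1}^{L-1}(Kw_l).$$

The main theorem of [1] asserts that, for every node $i$ and class $c$,

$$|\log\check P_{ic}-\log P_{ic}|\le\varepsilon_L\le\Phi(\theta,4).\tag{4}$$

Section V shows that deletions can violate Eq. (4). To account for them, fix any number $\tau$ such that

$$\theta\le\tau\le\Delta\qquad\text{and}\qquad b_i\le\tau d_i\ \text{ for all }i.\tag{5}$$

This excludes no attack, since $\tau=\Delta$ is always allowed. Our target is Eq. (4) with $\Phi(\tau,3-2\tau)$ on the right.

## IV. LOW-PASS MESSAGE PASSING

We first rewrite the aggregation as an average. We then prove the guarantee, and finally compare it with the published one.

### A. Low-Pass Aggregation as an Average

Define the message that a node with representation $\mathbf x$ receives from a neighbor with representation $\mathbf y$ as

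$$T(\mathbf x,\mathbf y)=(1-\beta)\mathbf x+\beta\mathbf y,\qquad \beta=\frac Rm,\quad m=\max(R,\|\mathbf y-\mathbf x\|).\tag{6}$$

It lies within $R$ of $\mathbf x$, because $\beta\|\mathbf y-\mathbf x\|\le R$. By Eq. (1), row $i$ of $\mathbf B\mathbf H$ is

$$(\mathbf B\mathbf H)_i=\frac1{d_i}\sum_{j\in\mathcal N_i}T(\mathbf h_i,\mathbf h_j).\tag{7}$$

### B. Provable Robustness

We begin with a single message.

**Lemma 1.** *If $\|\mathbf x-\check{\mathbf x}\|\le\varepsilon$ and $\|\mathbf y-\check{\mathbf y}\|\le\varepsilon$, then $\|T(\mathbf x,\mathbf y)-T(\check{\mathbf x},\check{\mathbf y})\|\le3\varepsilon$.*

*Proof:* The difference equals

$$(1-\check\beta)(\mathbf x-\check{\mathbf x})+\check\beta(\mathbf y-\check{\mathbf y})+(\beta-\check\beta)(\mathbf y-\mathbf x).$$

The first two terms form a convex combination, of norm at most $\varepsilon$. The last has norm

$$\frac R{\check m}\cdot\frac{\|\mathbf y-\mathbf x\|}{m}\cdot|m-\check m|\le|m-\check m|\le\|(\mathbf y-\mathbf x)-(\check{\mathbf y}-\check{\mathbf x})\|\le2\varepsilon.\qquad\blacksquare$$

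Averaging now gives the bound for a layer.

**Lemma 2.** *For $0\le l<L$, we have $\varepsilon_{l+1}\le w_l\big((3-2\tau)\varepsilon_l+2R\tau\big)$.*

*Proof:* Fix a node $i$, omit layer superscripts, and let $S=\mathcal N_i\cap\check{\mathcal N}_i$. By Eq. (5), $|S|=d_i-b_i\ge(1-\tau)d_i$. By Eq. (3), $a_i\le\Delta d_i-b_i\le\Delta|S|$. Since $\check d_i=|S|+a_i$, this gives $|S|\ge\check d_i/(1+\Delta)\ge(1-\tau)\check d_i$.

Thus, on both graphs, the average in Eq. (7) gives each $j\in S$ weight at least $(1-\tau)/|S|$. Splitting off this weight, we obtain

$$(\mathbf B\mathbf H)_i=(1-\tau)\mathbf p+\tau\mathbf q,\qquad(\check{\mathbf B}\check{\mathbf H})_i=(1-\tau)\check{\mathbf p}+\tau\check{\mathbf q}.$$

Here $\mathbf p,\check{\mathbf p}$ are the means of the messages from $S$ on the two graphs, and $\mathbf q,\check{\mathbf q}$ are convex combinations of messages to $i$.

Lemma 1 gives $\|\mathbf p-\check{\mathbf p}\|\le3\varepsilon_l$. Since $\mathbf q$ is within $R$ of $\mathbf h_i$ and $\check{\mathbf q}$ is within $R$ of $\check{\mathbf h}_i$, we have $\|\mathbf q-\check{\mathbf q}\|\le\varepsilon_l+2R$. The two rows therefore differ by at most

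$$(1-\tau)\,3\varepsilon_l+\tau(\varepsilon_l+2R)=(3-2\tau)\varepsilon_l+2R\tau.$$

Multiplication by $\mathbf W^{(l)}$ scales this distance by at most $w_l$, and ReLU increases no coordinate difference. ■

Iterating over the layers bounds the final representations.

**Theorem 1.** *For every attack within the budget and every $\tau$ satisfying Eq. (5), $\varepsilon_L\le\Phi(\tau,3-2\tau)$.*

*Proof:* Apply Lemma 2 repeatedly, starting from $\varepsilon_0=0$. Layer $s$ contributes $2R\tau w_s$, which each later layer $l$ multiplies by $(3-2\tau)w_l$. ■

It remains to pass to the predictions.

**Theorem 2.** *In the setting of Theorem 1, every node $i$ and class $c$ satisfy*

$$|\log\check P_{ic}-\log P_{ic}|\le\|\mathbf H^{(L)}-\check{\mathbf H}^{(L)}\|\le2R\tau\sum_{s=0}^{L-1}w_s\prod_{l=s+1}^{L-1}\big((3-2\tau)w_l\big).\tag{8}$$

*In particular, Eq. (4) holds whenever $b_j\le\theta d_j$ for all nodes $j$.*

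*Proof:* Let $\mathbf z$ be row $i$ of $\mathbf H^{(L)}$, so that

$$1/P_{ic}=1+\sum_{k\ne c}e^{z_k-z_c}.$$

The attack changes each exponent by at most $|z_k-\check z_k|+|z_c-\check z_c|\le\varepsilon_L$. It therefore changes $1/P_{ic}$ by a factor in $[e^{-\varepsilon_L},e^{\varepsilon_L}]$. Together with Theorem 1, this proves Eq. (8). For the last claim, take $\tau=\theta$ and use $3-2\theta<4$. ■

### C. Comparison with the Published Guarantee

The proof is now complete. It needs neither the intermediate sum nor the two cases for the edge weights in [1]. A count of common neighbors replaces the renormalization calculation and handles deletions at the same time.

It also closes a gap that is present even for additions. The expression for row $i$ of $\mathbf B\mathbf H-\check{\mathbf B}\check{\mathbf H}$ in the proof of Lemma 2 of [1] omits the term $\mathbf h_i-\check{\mathbf h}_i$. Restoring it by the triangle inequality would turn the factor 4 into 5. In our proof, this term is part of the convex combination in Lemma 1.

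Since $\theta>\Delta/2$, the condition $b_i\le\theta d_i$ covers every attack that spends at most half of each node's budget on deletions. This includes pure additions and all attacks that lower no degree. For the remaining attacks, the smaller growth factor recovers Eq. (4) unless the network has one layer or a small penultimate weight matrix.

**Corollary 1.** *If $L\ge2$ and $w_{L-2}\ge0.55$, then Eq. (4) holds for every attack within the budget.*

*Proof:* Apply Theorem 2 with $\tau=\Delta=(1+\Delta)\theta$. With $\gamma_k=4^k-(1+\Delta)(3-2\Delta)^k$, we have

$$\Phi(\theta,4)-\Phi(\Delta,3-2\Delta)=2R\theta\sum_{k=0}^{L-1}\gamma_k\,w_{L-1-k}\cdots w_{L-1}.$$

Here $\gamma_0=-\Delta$ and $\gamma_1=1-\Delta+2\Delta^2\ge(2\sqrt2-1)\Delta$. As $0.55(2\sqrt2-1)>1$, the first two terms have a nonnegative sum. All later terms are nonnegative because $\gamma_{k+1}\ge4\gamma_k$. ■

In particular, the two-layer bound with unit weight norms in Eq. (10) of [1] is valid for all attacks within the budget.

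## V. SHARPNESS

In this section, we answer two questions:

(1) **Necessity:** Can Eq. (4) fail within the budget?

(2) **Optimality:** Can the leading factor $\tau$ in Eq. (8) be lowered?

### A. A Five-Node Counterexample

Take the complete graph on five nodes, with $L=1$, $R=1$, $\mathbf X=(3,2,2,4,4)^\top$ and $\mathbf W^{(0)}=(1\ \ 0)$. Delete the edges $\{1,2\}$ and $\{1,3\}$. Every node loses at most $2/5$ of its neighborhood, so the budget holds strictly with $\Delta=3/7$. Then $\Phi(\theta,4)=0.6$.

Every message to node 1 has $\beta=1$, so its output moves from $(3,0)$ to $(11/3,0)$. Hence $\varepsilon_1\ge2/3$, and

$$|\log\check P_{12}-\log P_{12}|=\log\frac{1+e^{11/3}}{1+e^{3}}>0.64.$$

Both quantities exceed $0.6$, contradicting Theorems 1 and 2 of [1] as printed.

### B. Optimality at Every Depth

The same construction on larger graphs determines the leading factor.

**Proposition 1.** *Let $L\ge1$, $R>0$, $K\ge0$ and $0<t<\tau\le\Delta<1$. There are an undirected graph, features, an $L$-layer network and a deletion-only attack with $b_i<\tau d_i$ for all $i$, such that some log-probability changes by more than $\Phi(t,K)$.*

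*Proof:* Choose positive integers $b,d$ with $t<b/d<\tau$. After multiplying both by a large integer, we have

$$\rho:=R\,\frac bd\Big(2-\frac1{d-b}\Big)>2Rt.$$

On the complete graph with $d$ nodes, define a column $\mathbf u$ of scalar features. Node 1 has value $M>R$, a set of $b$ other nodes have value $M-R$, and the rest have value $M+R$. Delete the edges from node 1 to those $b$ nodes. No node loses more than $b<\tau d$ neighbors. The aggregate at node 1 moves from

$$g=M+R\,\frac{d-1-2b}{d}\qquad\text{to}\qquad M+R\,\frac{d-1-b}{d-b}=g+\rho.$$

Set $\mathbf W^{(L-1)}=(1\ \ 0)$. If the last layer receives $\mathbf u$ on both graphs, then

$$|\log\check P_{12}-\log P_{12}|=\log\frac{1+e^{g+\rho}}{1+e^{g}}.\tag{9}$$

This tends to $\rho$ as $M\to\infty$. Fix $M$ so that it exceeds $2Rt$. For $L=1$, taking $\mathbf X=\mathbf u$ finishes the proof.

For $L\ge2$, take $\mathbf X=\mathbf u/\eta$ with $\eta>0$, and scalar weights $\mathbf W^{(L-2)}=\eta$ and $\mathbf W^{(l)}=1$ for $l<L-2$. By Eqs. (6) and (7), each aggregation keeps the entries positive and moves them by at most $R$. On both graphs, the input to the last layer is therefore within $\eta(L-1)R$ of $\mathbf u$.

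As $\eta\to0$, the deviation tends to the value in Eq. (9) by continuity. Meanwhile $\Phi(t,K)\to2Rt$, since every summand except the last contains the factor $\eta$. A sufficiently small $\eta$ proves the claim. ■

Thus the leading factor $\tau$ cannot be lowered, whatever growth factor is used. Taking $t=\theta$ and $K=4$ and combining with Theorem 2, we obtain the exact range of the published statement. At any depth, Eq. (4) holds for all networks and all attacks satisfying Eqs. (3) and (5) if and only if $\tau=\theta$.

## VI. CONCLUSION

The robustness of low-pass message passing follows from two properties of a message: it stays within $R$ of its receiver, and it is 3-Lipschitz in its two inputs. Averaging these estimates gives a short proof for additions and deletions together, improves the growth factor, and identifies the correction that heavy deletions require. The leading factor of the resulting bound is optimal. We have not determined whether the growth factor $3-2\tau$ is also optimal for deep networks.
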